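\documentclass{amsart}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\e}{\epsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\D}{\mathbb D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Null--control from measurable sets in rough planar domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove null-controllability from sets of positive measure for Dirichlet heat
equations with time-independent Lipschitz leading coefficients on two classes of
bounded, finitely connected planar domains. The first consists of the domains with
integrable quasihyperbolic distance, and no weaker integrability suffices. The second
contains the H\"older domains of every exponent. If, in addition, the boundary consists
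of disjoint Jordan curves and the leading coefficients are $C^2$, a boundary set carries
null-controls if and only if it has positive harmonic measure.
\end{abstract}
\maketitle

\section{Introduction}\label{S:1}
The Dirichlet heat flow is defined on every open set, but the tools used to steer it to
zero need a reasonably regular boundary. This paper studies how much of that regularity
is needed in two dimensions.

Let $\Omega\subset\R^2$ be a bounded domain, $T>0$, and
\[
\cL=\cL_0+V(x),\qquad \cL_0=\nabla\cdot(\mathbf A(x)\nabla\,\cdot\,).
\]
Throughout, $\mathbf A$ is real, symmetric, uniformly elliptic and Lipschitz on $\R^2$,
and $V$ is real and bounded. Given a measurable set $D\subset\Omega\times(0,T)$, for
instance $D=\omega\times(0,T)$, the system
\begin{equation}\label{E:sys}
\begin{cases}
\partial_tu-\cL u=f\chi_D, &\text{in }\Omega\times(0,T),\\
u=0, &\text{on }\partial\Omega\times(0,T),\\
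u(0)=u_0, &\text{in }\Omega,
\end{cases}
\end{equation}
is null-controllable if for each $u_0\in L^2(\Omega)$ some $f$ gives $u(T)=0$.

For smooth $\Omega$ and open $\omega$ this property goes back to Lebeau and Robbiano
\cite{LR} and to Fursikov and Imanuvilov \cite{FI}. Apraiz and Escauriaza \cite{AE}
obtained it for interior and boundary sets of positive measure, assuming analyticity near
those sets. With Wang and Zhang \cite{AEWZ} they reached space-time sets for the Laplacian
on Lipschitz, locally star-shaped domains; for boundary controls the boundary had to be
analytic near the control set. Using \cite{LM}, Burq and Moyano \cite{BM} treated Lipschitz
coefficients on $W^{2,\infty}$ domains, and Le Balc'h and Martin \cite{LBM} added bounded
potentials. More recently, Wang and Zhang \cite{WZ} allowed time-dependent potentials on
$C^2$ domains, and Chen, Liu and Liu \cite{CLL} treated measurable boundary sets on
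$W^{2,\infty}$ manifolds. These results hold in every dimension, and all require at least
a Lipschitz boundary.

In the plane one can allow fractal boundaries, cusps and bottlenecks. Fix $x_0\in\Omega$,
put $d(x)=\dist(x,\partial\Omega)$, and let
\[
k(x)=\inf\int\frac{ds}{d}
\]
be the quasihyperbolic distance to $x_0$, the infimum being over the paths from $x_0$ to
$x$ in $\Omega$. We call $\Omega$ finitely connected if its complement has finitely many
components, none of them a point. We use either of two conditions:
\begin{gather}
\int_\Omega k(x)\,dx<\infty;\tag{a}\label{Ha}\\
H^1(\Omega)\subset L^q(\Omega)\ \text{ and }\ \int_\Omega d(x)^{-\e}\,dx<\infty,
\quad\text{for some }q>2,\ \e>0.\tag{b}\label{Hb}
\end{gather}
Condition \eqref{Ha} describes the $L^1$-averaging domains of Staples \cite{St}. It holds
for John domains, such as the von Koch snowflake. Condition \eqref{Hb} holds whenever
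$\Omega$ is locally the subgraph of a H\"older function, of any exponent (Remark
\ref{R:1}).

\begin{theorem}\label{T:1}
Let $\Omega\subset\R^2$ be a bounded, finitely connected domain satisfying \eqref{Ha} or
\eqref{Hb}. Let $T>0$ and let $D\subset\Omega\times(0,T)$ have positive measure. Then there
is $N$ such that, for every $u_0\in L^2(\Omega)$, some $f$ with
$\|f\|_{L^\infty(D)}\le N\|u_0\|_{L^2(\Omega)}$ gives $u(T)=0$ in \eqref{E:sys}.
\end{theorem}

Such a boundary need not have a normal or finite length, and harmonic measure takes the
place of surface measure. Let $\sigma^x$ be the harmonic measure of $\cL_0$ in $\Omega$
with pole $x$, and $\sigma=\sigma^{x_0}$. If $v\in H^1_0(\Omega)$ and $\cL_0v$ is bounded,
the flux of $v$ is the measure
\begin{equation}\label{E:flux}
\mu_v=-\int_\Omega\cL_0v(x)\,\sigma^x\,dx.
\end{equation}
By Harnack's inequality it has a density $\partial_\sigma v$ with respect to $\sigma$. On a
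smooth domain, $\mu_v$ is the inner conormal derivative of $v$ times arclength. Let
$\{e_j\}$ be an orthonormal basis of Dirichlet eigenfunctions, $\cL e_j=-\lambda_je_j$. For
$D\subset\partial\Omega\times(0,T)$ and bounded $g$, the solution of
\begin{equation}\label{E:sys2}
\begin{cases}
\partial_tu-\cL u=0, &\text{in }\Omega\times(0,T),\\
u=g\chi_D, &\text{on }\partial\Omega\times(0,T),\\
u(0)=u_0, &\text{in }\Omega,
\end{cases}
\end{equation}
is defined, as usual, by transposition: its coefficients in this basis solve
\[
u_j'+\lambda_ju_j=\int_{\partial\Omega}g\chi_D\,\partial_\sigma e_j\,d\sigma.
\]

\begin{theorem}\label{T:2}
Let $\Omega$ be as in Theorem \ref{T:1}. Assume also that $\partial\Omega$ consists of
disjoint Jordan curves and that $\mathbf A$ is $C^2$. Let $T>0$ and let
$D\subset\partial\Omega\times(0,T)$ be a Borel set. Then \eqref{E:sys2} is
null-controllable, with $\|g\|_{L^\infty(D)}\le N\|u_0\|_{L^2(\Omega)}$, if and only if
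$D$ has positive measure for $d\sigma\,dt$.
\end{theorem}

On a rectifiable boundary, $\sigma$ and arclength have the same null sets, by the F. and M.
Riesz theorem and the reduction in Section \ref{S:3}. Both theorems are deduced from the
following propagation of smallness for vector-valued functions.

\begin{theorem}\label{T:3}
Let $\Omega$ be as in Theorem \ref{T:1}. There is an increasing function $\Phi$ on
$[e,\infty)$ with
\begin{equation}\label{E:Phi}
\Phi(\lambda)\ge\lambda^{2/3},\qquad \Phi(t\lambda)\le t^3\Phi(\lambda)\ \ (t\ge1),\qquad
\int_e^\infty\frac{\Phi(\lambda)}{\lambda^2}\,d\lambda<\infty,
\end{equation}
and, for each $\kappa>0$, a constant $N$ with the following property. If $l\ge1$,
$\lambda\ge e$ and $U\in H^1_0(\Omega;\R^l)$ satisfies $|\cL_0U|\le\lambda|U|$, then
\begin{equation}\label{E:int}
\|U\|_{L^\infty(\Omega)}\le e^{N\Phi(\lambda)}\|U\|_{L^\infty(E)},
\quad\text{when }E\subset\Omega,\ |E|\ge\kappa.
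\end{equation}
Under the additional hypotheses of Theorem \ref{T:2} on $\Omega$ and $\mathbf A$, also
\begin{equation}\label{E:bdy}
\|U\|_{L^\infty(\Omega)}\le e^{N\Phi(\lambda)}\|\partial_\sigma U\|_{L^\infty(E,\sigma)},
\quad\text{when }E\subset\partial\Omega,\ \sigma(E)\ge\kappa.
\end{equation}
\end{theorem}

Recall that $\Omega$ is $s$-John if each point can be joined to $x_0$ by a path
$\gamma$, parametrized by arclength, with $d(\gamma(t))\ge ct^s$. For $s<3$ such planar
domains have the embedding in \eqref{Hb} \cite{HK}. Hence Theorem \ref{T:1} covers the
finitely connected $s$-John domains with $s<3$ whose boundary has upper Minkowski dimension
less than two. Both this range and the integrability in \eqref{Ha} are optimal.

\begin{theorem}\label{T:4}
Let $\cL=\Delta$. In each of the following cases there are a rectifiable Jordan domain
$\Omega$ and an open square $\omega\subset\Omega$ with the stated property, for $L^2$
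controls on $D=\omega\times(0,T)$.
\begin{enumerate}
\item Given an increasing $\Theta\ge0$ with $\Theta(t)=o(t)$ at infinity,
$\int_\Omega\Theta(k)\,dx<\infty$, and null-controllability fails for every $T>0$.
\item $\Omega$ is $3$-John, and null-controllability fails for all small $T>0$.
\end{enumerate}
\end{theorem}

We do not claim that \eqref{Ha} or \eqref{Hb} is necessary for an individual domain, and
the method gives nothing in higher dimensions. The exponent $3$ is the one found by Bass
and Burdzy \cite{BB} for lifetimes of conditioned diffusions.

The main new tool is Lemma \ref{L:car}. A conformal map turns the rough boundary into a
potential that is singular at a smooth boundary. We superpose logarithmic Carleman weights,
one for each point near that boundary, in such a way that their gradients cannot cancel.
The other ingredients are borrowed: the weighted $\bar\partial$ identity of Carleman and
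H\"ormander, the exponent $2/3$ for bounded potentials \cite{Me}, the Bers--Vekua
similarity principle, Privalov's sawtooth regions, and the telescoping form of the
Lebeau--Robbiano iteration \cite{Mi,PW,AEWZ}.

Section \ref{S:2} derives Theorems \ref{T:1} and \ref{T:2} from Theorem \ref{T:3}, which is
proved in Section \ref{S:3}. Section \ref{S:4} contains the examples. The letters $N$ and
$c$ denote positive constants that may change from line to line and never depend on
$\lambda$, $l$ or the solution.

\section{Proof of Theorems \ref{T:1} and \ref{T:2}}\label{S:2}
Multiplying solutions by an exponential in time, we may assume $V\le-1$. On any domain the
Dirichlet heat kernel is then at most $N/t$. Consequently
$\|e_j\|_\infty\le N\lambda_j^{1/2}$ and, with the eigenvalues in increasing order,
$\lambda_j\ge cj$.

We treat the two theorems together. In the interior case let $X=\Omega$, with normalized
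Lebesgue measure, and $\cO v=v$. In the boundary case \eqref{E:flux} gives
$|\partial_\sigma v|\le p\,\|\cL_0v\|_\infty$ for a fixed $p\in L^1(\sigma)$. We take
$\cO=\partial_\sigma$ and $X=\{p\le L\}$, with the measure $\sigma$, and replace $D$ by its
part over $X$. If $D$ has positive measure, so does this part for large $L$.

In both cases $X$ has measure at most one and $|\cO e_j|\le N\lambda_j^{3/2}$ on $X$. In
this section $|\cdot|$ also denotes measure in $X$, $\R$ or $X\times\R$, and $\|\cdot\|$ is
the norm of $L^2(\Omega)$. For finite sums $v(t)=\sum a_je^{-\lambda_jt}e_j$,
\begin{equation}\label{E:smooth}
\sum_j|a_j|\,|\cO e_j|\,e^{-\lambda_jt}\le Nt^{-3}\|v(0)\|\quad\text{on }X,\quad 0<t\le1.
\end{equation}

\begin{lemma}\label{L:step}
For each $\kappa>0$ there are $N_1,c_1>0$ such that
\[
\|v(\ell)\|\le e^{\lambda\ell}\int_{D'}|\cO v|+e^{-c_1\lambda\ell}\|v(0)\|
\]
whenever $\lambda\ge N_1$, $N_1\Phi(\lambda)/\lambda\le\ell\le1$,
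$D'\subset X\times(\ell/2,\ell)$ and $|D'|\ge\kappa\ell$.
\end{lemma}

\begin{proof}
Let $\|v(0)\|=1$, $I=\int_{D'}|\cO v|$ and $s=\lambda\ell\ge1$. By Fubini's theorem, the
points $x$ whose time slice satisfies $|D'_x|\ge\kappa\ell/2$ form a set of measure at
least $\kappa$. On a subset $E$ with $|E|\ge\kappa/2$ we also have
$\int_{D'_x}|\cO v|\,dt\le2I/\kappa$.

Let $w$ be the part of $v$ with $\lambda_j\le\lambda$. By \eqref{E:smooth},
$|\cO(v-w)|\le N\lambda^3e^{-s/4}$ for $t\ge\ell/2$, and the entire function
$z\mapsto\cO w(x,z)$ is bounded by $N\lambda^3$ for $\operatorname{Re}z>\ell/4$. If $f$ is
holomorphic with $|f|\le1$ in $\operatorname{Re}z>1/4$, and $F\subset(1/2,1)$ has measure at
least $\kappa/2$, then
\[
\sup_{|z-1|\le1/2}|f|\le N\Big(\int_F|f|\Big)^\theta,
\]
with $N$ and $\theta\in(0,1)$ depending only on $\kappa$. This is \cite[Lemma 1]{AE}
combined with Chebyshev's inequality and the three-circle theorem. After rescaling,
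\begin{equation}\label{E:disc}
\sup_{|z-\ell|\le\ell/2}|\cO w(x,z)|\le\lambda^N(I^\theta+e^{-\theta s/4}),\qquad x\in E.
\end{equation}

Define
\[
U=(U_i)_{i\ge0},\qquad U_i=(2\lambda)^{-i}\partial_t^iw(\cdot,\ell).
\]
It takes values in a finite-dimensional space of square-summable sequences. Since
$\cL U_i=2\lambda U_{i+1}$, we have $|\cL_0U|\le3\lambda|U|$. For $i\le s$, Cauchy's
estimate and $(2\lambda)^{-i}i!(2/\ell)^i\le1$ bound $|\cO U_i|$ on $E$ by the right side of
\eqref{E:disc}. For $i>s$ we use $|\cO U_i|\le N\lambda^32^{-i}$. Theorem \ref{T:3} now
bounds $U_0=w(\ell)$. As $\|v(\ell)-w(\ell)\|\le e^{-s}$, we get
\[
\|v(\ell)\|\le e^{N\Phi(\lambda)}(I^\theta+e^{-\theta s/4})
\le e^{N\Phi(\lambda)}(e^{s/4}I+2e^{-\theta s/4}).
\]
For large $N_1$ we have $2e^{N\Phi(\lambda)}\le e^{\theta s/8}$, and the lemma follows with
$c_1=\theta/8$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{T:1} and \ref{T:2}]
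Suppose $|D|>0$ and use Lemma \ref{L:step} with $\kappa=|D|/(8T)$. Fix $b>1$ with
$c_1>2(b^3-1)$, and set
\[
s_j=N_1\Phi(b^j),\qquad \ell_j=b^{-j}s_j.
\]
By \eqref{E:Phi}, $\sum\ell_j<\infty$. Choose $j_0$ with $b^{j_0}\ge N_1$ and
$\sum_{j\ge j_0}\ell_j<\min\{1,|D|/2\}$.

We select times $t_j$, starting from $t=T$ and $j=j_0$. If the part of $D$ over
$(t-\ell_j/2,t)$ has measure less than $\kappa\ell_j$, we discard that interval and replace
$t$ by $t-\ell_j/2$. Otherwise we call that part $D_j$, put $t_j=t$, replace $t$ by
$t-\ell_j$, and pass to $j+1$. If $t$ became negative, its first negative value would exceed
$-T$, and we would have
\[
|D|\le2\kappa\cdot2T+\sum_{j\ge j_0}\ell_j<|D|.
\]
Thus all $t_j$ are defined, $0\le t_{j+1}\le t_j-\ell_j$, and the $D_j$ are disjoint.

Lemma \ref{L:step} and the monotonicity of $\|v(t)\|$ give
\[
\|v(t_j)\|\le e^{s_j}\int_{D_j}|\cO v|+e^{-c_1s_j}\|v(t_{j+1})\|.
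\]
Iterating,
\[
\|v(T)\|\le\sum_{j\ge j_0}\exp\Big(s_j-c_1\sum_{j_0\le i<j}s_i\Big)\int_{D_j}|\cO v|.
\]
Since $s_i\ge b^{-3(j-i)}s_j$, the choice of $b$ makes the exponent negative for large $j$.
Hence
\begin{equation}\label{E:obs}
\|v(T)\|\le N\int_D|\cO v|.
\end{equation}

Apply \eqref{E:obs} to the reflection of $D$ in time. The functional
\[
\cO v(x,T-t)|_D\longmapsto-\int_\Omega u_0\,v(T)\,dx
\]
is then well defined on a subspace of $L^1(D)$, with norm at most $N\|u_0\|$. By the
Hahn--Banach theorem it is represented by a function with the same bound in $L^\infty(D)$.
With this control, all coefficients of $u(T)$ vanish.

Finally, a boundary control on a null set for $d\sigma\,dt$ has no effect on the
coefficients, so it cannot drive $e_1$ to zero.
\end{proof}

\begin{remark}\label{R:1}
Suppose $\Omega$ is locally of the form $\{x_2<\varphi(x_1)\}$, with
$\varphi\in C^{0,\alpha}$. Then $\partial\Omega$ consists of finitely many disjoint Jordan
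curves, and locally $d\ge c(\varphi(x_1)-x_2)^{1/\alpha}$. Integration along vertical
segments gives $\int_\Omega d^{-\e}v^2\le N\|v\|^2_{H^1(\Omega)}$ for $0<\e<\alpha$. Taking
$v=1$ gives the second half of \eqref{Hb}. Adding the Sobolev inequalities on Whitney
squares gives the first half, with $2-4/q=\e$.
\end{remark}

\section{Proof of Theorem \ref{T:3}}\label{S:3}
We identify $\R^2$ with $\C$. Let $G$ be a circle domain, that is, the unit disc $\D$ with
finitely many (possibly no) disjoint closed subdiscs removed. Write
$\delta(z)=\dist(z,\partial G)$, and let $\nu$ be the outer normal. A positive
$h\in L^1(G)$ is called $H$-regular if
\[
H^{-1}\le h(w)/h(z)\le H\quad\text{when }|w-z|\le\delta(z)/2.
\]
For such $h$ we have $h\delta^2\le N\|h\|_1$, and $h\delta^2\to0$ uniformly at
$\partial G$. Set
\begin{gather*}
P_h(z)=2\int_Gh(w)\log\big(\delta(w)+|z-w|\big)\,dw,\\
[W]_h^2=h|\nabla W|^2+(h\delta^{-2}+h^3\delta^2)|W|^2.
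\end{gather*}

\begin{lemma}\label{L:car}
Let $Z\subset G$ be compact, and let $\psi_0\in C^\infty(\overline G\setminus Z)$ satisfy
$\Delta\psi_0\ge1$, $|\nabla\psi_0|\ge1$, and $\partial_\nu\psi_0<0$ on $\partial G$. There
is $N_0=N_0(G,\psi_0,H)$ with the following property. Let $h$ be $H$-regular and
$\tau\ge N_0(1+\|h\|_1)$. If $W\in H^1_0(G;\R^l)$ vanishes near $Z$ and
\[
|\Delta W|\le N_0^{-1}[W]_h+f,\qquad 0\le f\in L^2(G),
\]
then
\[
\big\|e^{\tau\psi_0+P_h}[W]_h\big\|_{L^2(G\setminus Z)}
\le N_0e^{N_0\|h\|_1}\big\|e^{\tau\psi_0+P_h}f\big\|_{L^2(G\setminus Z)}.
\]
\end{lemma}

\begin{proof}
\emph{The weight.} Choose a thin collar $G'=\{\delta<2\delta_0\}$, away from $Z$, in which
$\delta$ is smooth and $\nabla\delta\cdot\nabla\psi_0\ge c$. For $w\in G'$, let $p_w$ be the
nearest boundary point and $w^*=2p_w-w$. If $\delta_0$ is small, then
$\dist(w^*,G)=\delta(w)$ and
\[
\delta(w)^2+|z-p_w|^2\approx(\delta(w)+|z-w|)^2\approx|z-w^*|^2,\qquad z\in G.
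\]
Put $\psi_w(z)=\log(\delta(w)^2+|z-p_w|^2)$ and
\[
\psi=\tau\psi_0+\int_{G'}\psi_w\,h(w)\,dw,\qquad
\beta(z)=\tau+\int_{G'}\frac{\delta(w)^2}{|z-w^*|^4}\,h(w)\,dw.
\]
Then $|\psi-\tau\psi_0-P_h|\le N\|h\|_1$. From
$\Delta\psi_w=4\delta(w)^2(\delta(w)^2+|z-p_w|^2)^{-2}$ we get $\Delta\psi\ge c\beta$. The
function $\beta$ is a superposition of squared moduli of holomorphic functions, so
$\log\beta$ is subharmonic. Moreover $|\nabla\log\beta|\le4/\delta$.

For $z\in\overline{G'}$ and $p\in\partial G$, Taylor's formula for a smooth extension of
$\delta|_{G'}$ gives $\nabla\delta(z)\cdot(z-p)\ge\delta(z)-N|z-p|^2$. Therefore, if $N_0$
is large,
\begin{equation}\label{E:mono}
\nabla\delta\cdot\nabla\psi(z)\ge c\tau
+\int_{G'}\frac{2\delta(z)\,h(w)}{\delta(w)^2+|z-p_w|^2}\,dw,\qquad z\in\overline{G'}.
\end{equation}
In particular $-\partial_\nu\psi\ge c\tau$. We claim that
\begin{equation}\label{E:low}
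\beta\ge ch,\qquad|\nabla\psi|\ge ch\delta\qquad\text{in }G\setminus Z.
\end{equation}
If $\delta(z)<\delta_0$, keep only $|w-z|<\delta(z)/2$ in \eqref{E:mono} and in the
definition of $\beta$. If $\delta(z)\ge\delta_0$, use $h(z)\le N\tau$, $\beta\ge\tau$ and
$|\nabla\psi|\ge\tau-N\|h\|_1\ge\tau/2$.

\emph{The estimate in $H^2$.} We show that
\begin{equation}\label{E:H2}
\int[u]_h^2e^{2\psi}\le N\int|\Delta u|^2e^{2\psi}
\end{equation}
for $u\in H^2\cap H^1_0(G)$ vanishing near $Z$. We may take $u$ real, scalar and smooth on
$\overline G$. We may also restrict the integrals defining $\psi$ and $\beta$ to
$\delta(w)>\e$. This makes them smooth up to $\partial G$ and preserves the differential
inequalities above, with \eqref{E:low} valid where $\delta>2\e$. Afterwards we let
$\e\to0$, using Fatou's lemma on the left and dominated convergence on the right.

Let $g=2e^\psi\partial u$. Then $|g|=e^\psi|\nabla u|$,
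$\bar\partial g-g\bar\partial\psi=\frac12e^\psi\Delta u$, and
\[
|\bar\partial g-g\bar\partial\psi|^2-|\partial g+g\partial\psi|^2
=|\bar\partial g|^2-|\partial g|^2-\tfrac12\nabla\psi\cdot\nabla|g|^2.
\]
The Jacobian $|\partial g|^2-|\bar\partial g|^2$ has integral
$\frac12\int_{\partial G}\operatorname{Im}(\bar g\,dg)$. On $\partial G$, $g$ is a real
multiple of $\bar\nu$, so this integral is at most $N\int_{\partial G}|g|^2$. Hence
\begin{equation}\label{E:first}
\frac12\int|\Delta u|^2e^{2\psi}
\ge\int\Delta\psi\,|g|^2+\int_{\partial G}(-\partial_\nu\psi-N)|g|^2
\ge c\int\beta|\nabla u|^2e^{2\psi}.
\end{equation}
Next, $\varphi=\psi+\frac12\log\beta$ is subharmonic. With $v=e^\varphi u$,
\[
\int\beta|\nabla u|^2e^{2\psi}
=\int|\nabla v|^2+(|\nabla\varphi|^2+\Delta\varphi)v^2
\ge c\int(\delta^{-2}+|\nabla\psi|^2)\beta u^2e^{2\psi},
\]
by Hardy's inequality in $G$ and $|\nabla\varphi-\nabla\psi|\le2/\delta$. Together with
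\eqref{E:first} and \eqref{E:low}, this proves \eqref{E:H2}.

\emph{Approximation.} If $W\in H^2(G)$, the lemma follows from \eqref{E:H2} by absorption.
In general write $\Delta W=\mathcal KW+f_1$, where $|f_1|\le f$ and $\mathcal K$ is a linear
first order operator with measurable matrix coefficients, such that
$|\mathcal KW'|\le N_0^{-1}[W']_h$ for every $W'$. By Hardy's inequality and
$h\delta^2\to0$, the norm of $\chi_S\mathcal K:H^1_0\to H^{-1}$ tends to zero with $\eta$,
uniformly for $S\subset\{\delta\le\eta\}$. For a fixed small $\eta$ we can thus solve
\[
\Delta W_\e=\chi_{\{\e<\delta<\eta\}}\mathcal KW_\e+\chi_{\{\delta\ge\eta\}}\mathcal KW+f_1,
\qquad W_\e\in H^1_0.
\]
Then $W_\e\in H^2$, and $W_\e\to W$ in $H^1$ as $\e\to0$. Let $\chi$ be a smooth cutoff
that vanishes near $Z$ and equals one near $\partial G\cup\operatorname{supp}W$. The
functions $\chi W_\e$ satisfy the hypothesis with $f+f_\e$ in place of $f$, where $f_\e$ is
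supported in $\operatorname{supp}\chi$ and tends to zero in $L^2$. Fatou's lemma finishes
the proof.
\end{proof}

We also need the vector form of the similarity principle.

\begin{lemma}\label{L:sim}
Let $S\subset\C$ be bounded and open. Let $Y\in H^1_{\rm loc}(S;\C^l)$ be continuous, with
$|\bar\partial Y|\le b|Y|$, where $b$ is locally bounded and
$\sup_z\int_Sb(w)|z-w|^{-1}dw\le1$. Then there is a holomorphic $Y_0:S\to\C^l$ with
$|Y|/2\le|Y_0|\le2|Y|$.
\end{lemma}

\begin{proof}
Write $\bar\partial Y=BY$, with $B$ a matrix of operator norm at most $b$. The equation
\[
Q(z)=I-\frac1\pi\int_S\frac{Q(w)B(w)}{z-w}\,dw
\]
has, by contraction, a solution with $\|Q-I\|\le1/(\pi-1)<1/2$. As $\bar\partial Q=-QB$, we
may take $Y_0=QY$.
\end{proof}

We now transfer Theorem \ref{T:3} to a circle domain. For isothermal coordinates see
\cite{AIM}; for the classical results on conformal maps and harmonic measure see \cite{GM}.
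We may assume that $\mathbf A$ is the identity outside a large disc. Isothermal coordinates
give a bilipschitz $C^{1,1/2}$ diffeomorphism of the plane that turns $\cL_0$ into
$\nabla\cdot(a\nabla\,\cdot\,)$, up to a Jacobian factor, with $a$ positive and Lipschitz.
If $\mathbf A$ is $C^2$, so are the diffeomorphism and $a$. The hypotheses on $\Omega$ and
the measures $\sigma^x$ and $\mu_v$ are preserved. We work in these coordinates from now on.

By Koebe's theorem there is a conformal map $\phi$ from a circle domain $G$ onto $\Omega$.
Let $J=|\phi'|^2$. Koebe's distortion estimates show that $J$ is $H$-regular, with an
absolute $H$, and that $J\delta^2\approx(d\circ\phi)^2$. We keep the name $U$ for
$U\circ\phi\in H^1_0(G;\R^l)$, which satisfies
\begin{equation}\label{E:U}
|\Delta U|\le N\big(\lambda J|U|+J^{1/2}|\nabla U|\big).
\end{equation}
With $F(t)=\min\{t^2,t^{2/3}\}$, define
\begin{gather*}
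h_\lambda=\delta^{-2}F(\lambda J\delta^2)+J,\qquad m=m(\lambda)=\int_Gh_\lambda,\\
\Pi=\Pi(\lambda)=\sup_{z\in G}\int_Gh_\lambda(w)\log\frac9{\delta(w)+|z-w|}\,dw,\\
\Phi(\lambda)=\lambda^{2/3}+\Pi(\lambda)+m(\lambda)\log\lambda.
\end{gather*}
The functions $h_\lambda$ are regular uniformly in $\lambda$, and
$\Pi\ge m\ge c\lambda^{2/3}$. In particular, fixed powers of $\lambda$ can be absorbed in
$e^{Nm}$. Since $F(t)+F(t)^3\ge t^2$, wherever $h\ge\Lambda h_\lambda$ with $\Lambda\ge1$ we
have
\begin{equation}\label{E:dom}
[W]_h^2\ge\Lambda\big(J|\nabla W|^2+\lambda^2J^2|W|^2\big),\qquad [W]_h^2\ge J|W|^2.
\end{equation}

\begin{lemma}\label{L:Phi}
If \eqref{Ha} or \eqref{Hb} holds, then $\Phi$ is finite and satisfies \eqref{E:Phi}.
\end{lemma}

\begin{proof}
Monotonicity and the growth bound follow from $F(s)\le F(ts)\le t^2F(s)$, $t\ge1$. It
remains to estimate the integral.

Assume \eqref{Ha}. A change of variables gives, for $t>0$,
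\[
\int_e^\infty\frac{F(\lambda t)}{\lambda^2}\,d\lambda\le Nt,\qquad
\int_e^\infty\frac{F(\lambda t)\log\lambda}{\lambda^2}\,d\lambda\le Nt(1+|\log t|).
\]
Dropping $|z-w|$ in $\Pi$ and taking $t=J\delta^2$, we obtain
\[
\int_e^\infty\frac{\Phi(\lambda)}{\lambda^2}\,d\lambda
\le N+N\int_GJ\big(1+|\log\delta|+|\log d\circ\phi|\big).
\]
The logarithm of the distance to the boundary is $1$-Lipschitz for the quasihyperbolic
metric, and $\phi$ is bilipschitz between the quasihyperbolic metrics of $G$ and $\Omega$.
So the last integral is at most $N\int_\Omega(1+k)$.

Assume \eqref{Hb}, and let $\alpha=\min\{1/3,\e/2\}$. As $F(t)\le t^{1-\alpha}$, we have
$m\le N\lambda^{1-\alpha}$. For $z\in G$ and $t\ge1$, apply the embedding in \eqref{Hb} to
$v\circ\phi^{-1}$, where
\[
v(w)=\min\{1,t^{-1}\log^+(r_0/|w-z|)\}.
\]
Its Dirichlet integral is at most $2\pi/t$. If $r_0$ is small, its support has small area,
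uniformly in $z$, and H\"older's inequality absorbs its $L^2$ norm into its $L^q$ norm. Thus
$\int_{G\cap B(z,r_0e^{-t})}J\le Nt^{-q/2}$. Since $h_\lambda\le2\lambda J$,
\[
\Pi\le Nm+\int_1^\infty\min\{m,N\lambda t^{-q/2}\}\,dt\le N\lambda^{1-\alpha(1-2/q)}.
\qedhere
\]
\end{proof}

\begin{lemma}\label{L:ball}
Let $K\subset G$ be compact, $\lambda$ large and $r=\lambda^{-3}$. If $z_0\in K$ or
$|z_0|=e^{-3r}$, and $B_0=B(z_0,r/4)$, then
\[
\|U\|_{L^\infty(G)}\le e^{N\Phi(\lambda)}\|U\|_{L^2(B_0)},
\]
with $N$ independent of $z_0$.
\end{lemma}

\begin{proof}
We apply Lemma \ref{L:car} three times, to functions $W=\chi U$. In each case $f$ collects
the terms containing derivatives of $\chi$. By Caccioppoli's inequality, their $L^2$ norms
are at most $\lambda^N$ times the $L^2$ norm of $U$ on a slightly larger set.

\emph{Fixed discs.} Let $B\Subset G$ be a disc. There is a smooth $\eta_0$, positive in $G$
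and zero on $\partial G$, with no critical point in $\overline G\setminus\frac14B$
\cite[Lemma 1.1]{FI}. For large $C$, $\psi_0=Ce^{C\eta_0}$ is admissible with
$Z=\frac14\overline B$. Let $\chi$ vanish on $\frac13B$ and equal one outside $\frac12B$. By
\eqref{E:U} and \eqref{E:dom}, Lemma \ref{L:car} applies with $h=\Lambda h_\lambda$, for a
large constant $\Lambda$, and $\tau=Nm$. We have $-N\Pi\le P_h\le Nm$ in $G$, and
$|P_h|\le Nm$ on each compact $K'\subset G$. Therefore
\begin{equation}\label{E:fixed}
\|U\|_{L^\infty(G)}\le e^{N\Pi}\|U\|_{L^2(B)},\qquad
\|U\|_{L^2(K')}\le e^{Nm}\|U\|_{L^2(B)},
\end{equation}
with $N$ depending on $B$ and $K'$. For the first inequality we also used
$\|U\|_\infty\le N\lambda^{1/2}\|J^{1/2}U\|_{L^2(G)}$. This is Moser's estimate in $\Omega$,
because $|U|$, extended by zero, is a subsolution of $\cL_0+\lambda$. Below, $B$ is always
taken from a finite family independent of $z_0$.

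\emph{The case $z_0\in K$.} Fix $R<\dist(K,\partial G)/2$ and rescale $B(z_0,R)$ to $\D$.
There we use
\begin{equation}\label{E:rad}
\psi_0(z)=|z|^2-3\log|z|,\qquad Z=\{0\},
\end{equation}
and the constant function $h=\Lambda\lambda^{2/3}$. Take $\chi$ supported in
$r/16<|z-z_0|<3R/4$ and equal to one for $r/8\le|z-z_0|\le2R/3$. Let $B$ lie in
$R/4<|z-z_0|<R/2$. Since $\psi_0$ is radially decreasing, for $\tau\ge Nm$ we get
\[
\|U\|_{L^2(B)}\le e^{Nm}\big(e^{-c\tau}\|U\|_{L^2(B(z_0,R))}
+r^{-N\tau}\|U\|_{L^2(B_0)}\big).
\]
When $\tau$ is a large multiple of $m$, the second inequality in \eqref{E:fixed} absorbs
the first term on the right. The first inequality in \eqref{E:fixed} then gives the claim.

\emph{The case $|z_0|=e^{-3r}$.} Fix a thin annulus $\mathcal A=\{1-2\eta<|z|<1\}$, far from
the other boundary circles. Let $\chi$ vanish outside $\mathcal A$ and on $\frac14B_0$, and
equal one on $\{|z|>1-\eta\}\setminus\frac12B_0$. We regard $W=\chi U$ as a function on
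$\D$, and take
\[
h=\Lambda h_\lambda\chi_{\mathcal A}+t,\qquad t\ge\Lambda m.
\]
Since $h_\lambda\le Nm$ on compact sets, $h$ is regular in $\D$ uniformly in all
parameters. Also $\pi t\le\|h\|_1\le(\pi+1)t$.

We transport $W$ and the measure $h\,dz$ by $M(z)=(z-z_0)/(1-\bar z_0z)$. The new density
$\tilde h$, given by $\tilde h\circ M=h|M'|^{-2}$, has the same integral. It is uniformly
regular, because $M$ is a hyperbolic isometry. Both $|\Delta W|$ and $[W]_h$ are divided by
$|M'|^2$, the latter up to absolute constants. So for large $\Lambda$, Lemma \ref{L:car}
applies with \eqref{E:rad} and $\tau=Nt$. As $cr\le|M'|\le N/r$, and $\psi_0\circ M$ is
bounded outside $\frac14B_0$, it yields
\[
\big\|e^{P_{\tilde h}\circ M}[W]_h\big\|_{L^2(\D)}
\le e^{Nt}\big\|e^{P_{\tilde h}\circ M}f\big\|_{L^2(\D)}.
\]
In $\D$ we have $\delta(w)+|z-w|\approx|1-\bar wz|$, $\int_\D\log|1-\bar wz|\,dw=0$, and
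\[
|1-\overline{M(w)}M(z)|=\frac{(1-|z_0|^2)\,|1-\bar wz|}{|1-\bar z_0z|\,|1-\bar z_0w|}.
\]
Hence, with $C_0$ independent of $z$,
\[
P_{\tilde h}(M(z))=C_0+2\|h\|_1\log\frac1{|1-\bar z_0z|}+O(t)
+O\Big(m\log\frac2{1-|z|}\Big).
\]
Let $0<\e_1<\eta$, and choose $B\Subset G$ contained in $B(z_0/|z_0|,\e_1)$. For large
$\lambda$ we have $\chi=1$ and $|1-\bar z_0z|\le2\e_1$ on $B$. Comparing the weight on $B$,
on $\{1-2\eta\le|z|\le1-\eta\}$ and on $B_0$, we find
\[
\|U\|_{L^2(B)}\le e^{N(\e_1)m}\big((N\e_1)^t\|U\|_{L^2(K')}+r^{-Nt}\|U\|_{L^2(B_0)}\big),
\]
where $K'\subset G$ is a fixed compact set and $N$ is independent of $\e_1$. Fix $\e_1$
with $N\e_1\le1/2$, and then let $t$ be a large multiple of $m$. We conclude from
\eqref{E:fixed} as before.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:3}]
Lemma \ref{L:Phi} gives \eqref{E:Phi}. We may assume that $\lambda$ is large and
$\|U\|_\infty=1$. Let $r=\lambda^{-3}$ and $Y=(U,\partial U)$. Since
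$\bar\partial Y=(\overline{\partial U},\Delta U/4)$,
\begin{equation}\label{E:Y}
|\bar\partial Y|\le N(1+\lambda J)|Y|.
\end{equation}
Let $\e>0$ exceed the norm on $E$ in \eqref{E:int} or \eqref{E:bdy}; we may assume that
$\e$ is small. By Lemma \ref{L:ball}, it suffices to find one of its discs $B_0$ on which
\begin{equation}\label{E:goal}
|U|\le\lambda^N\e^\theta,
\end{equation}
with $\theta>0$ independent of $\lambda$, $U$ and $E$.

\emph{Interior sets.} After discarding a set of measure less than $\kappa/2$, the preimage
of $E$, again called $E$, lies in a fixed compact subset of $G$ and has measure at least
$c$. Near that compact set $\|U\|_{C^{1,1/2}}\le N\lambda$, by the interior estimates for
the scalar functions $U\cdot\xi$, $|\xi|=1$.

Take a grid of squares of side $t=\e^{2/3}$. A fixed proportion of $E$ lies in squares
where $E$ has density at least $c$; call this part $E'$. For $z\in E'$, Taylor's formula
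bounds the linear map $w\mapsto\nabla U(z)(w-z)$ by $2\e+N\lambda t^{3/2}$ on a subset of
$B(z,2t)$ of measure at least $ct^2$. Hence $|Y|\le N\lambda\e^{1/3}$ on $E'$.

Choose $z_0\in E'$ with $|E'\cap B(z_0,r)|\ge cr^2$. By \eqref{E:Y}, Lemma \ref{L:sim}
applies in $B(z_0,4r)$. The function $\log(N\lambda/|Y_0|)$ is nonnegative and
superharmonic there. Its mean value inequality on $B(z,2r)$, $z\in B_0$, gives
\eqref{E:goal}.

\emph{Boundary sets.} We first reduce to $\cL_0=\Delta$. Let $v$ be as in \eqref{E:flux},
extended by zero. For a test function $\eta$ on $\R^2$, the function
$\int\eta\,d\sigma^x$ is $\cL_0$-harmonic and differs from $\eta$ by an element of
$H^1_0(\Omega)$. Testing the equation for $v$ with this difference shows that the
distribution $\cL_0v$ on $\R^2$ is a measure whose part on $\partial\Omega$ is $\mu_v$. Now
\[
\nabla\cdot(a\nabla v)=a^{1/2}\Delta(a^{1/2}v)-a^{1/2}(\Delta a^{1/2})v.
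\]
So $\mu_v$ is $a^{1/2}$ times the flux of $a^{1/2}v$ for the Laplacian. For either operator,
the solution with right-hand side $-1$ has a flux equivalent to the corresponding harmonic
measure. It follows that the two harmonic measures are equivalent.

We replace $U$ by $a^{1/2}U$ and normalize again. Then $|\Delta U|\le N\lambda J|U|$ in $G$,
and \eqref{E:Y} and the conclusion of Lemma \ref{L:ball} remain valid. By Carath\'eodory's
theorem, $\phi$ identifies $\partial G$ with $\partial\Omega$. Under this identification
$\sigma$ is equivalent to arclength, and the flux of $U$ has density
\[
U^*(\zeta)=-\int_GP(w,\zeta)\Delta U(w)\,dw
\]
with respect to arclength, where $P$ is the Poisson kernel of $G$.

Two facts hold at almost every $\zeta\in\partial G$. First,
\[
p_1(\zeta)=\int_G\frac{\delta(w)J(w)}{|w-\zeta|^2}\,dw<\infty,
\]
because $\int_{\partial G}p_1\le N|\Omega|$. Second, $J\delta^{1/2}$ is bounded in the cone
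$\Gamma(\zeta)=\{z\in G:|z-\zeta|\le2\delta(z)\}$. To see this, recall a consequence of
Makarov's law of the iterated logarithm \cite{Ma}: if $g$ is holomorphic in $\D$ and
$(1-|z|)|g'|$ is bounded, then $g(s\zeta)=o(\log\frac1{1-s})$ as $s\to1$, for almost every
$\zeta$. We have $|\phi''/\phi'|\le N/\delta$. Splitting the Laurent series of
$\phi''/\phi'$ shows that $\log|\phi'|=\operatorname{Re}g+O(1)$ near the unit circle, for
such a $g$. The regularity of $J$ extends the radial bound to cones, and the other circles
are handled by inversion.

After removing a fixed set of $\sigma$-measure less than $\kappa/2$, and passing to a closed
subset, we may therefore assume that $E$ lies on one circle, has length at least $c$, and
\[
|U^*(\zeta)|\le N\e,\qquad p_1(\zeta)\le N,\qquad J\le N\delta^{-1/2}\ \text{in }
\Gamma(\zeta),\qquad\text{for }\zeta\in E.
\]
We may assume it is the unit circle, since a fixed M\"obius transformation changes $\Phi$
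only by a bounded factor.

The Green function $\mathcal G$ of the smooth domain $G$ satisfies
\[
|\nabla_z\mathcal G(z,w)|\le N\min\{|z-w|^{-1},\ \delta(w)|z-w|^{-2}\}.
\]
Let $\zeta\in E$ and $z\in\Gamma(\zeta)$. In the Green representation of $\nabla U(z)$, the
disc $|w-z|<\delta(z)/2$ contributes at most $N\lambda\delta(z)^{1/2}$. Outside that disc
$|w-\zeta|\le5|w-z|$, so the integrand is dominated by $N\lambda$ times that of
$p_1(\zeta)$. Thus $|Y|\le N\lambda$ in $\Gamma(\zeta)$, and
$|\nabla U(z)|\to|U^*(\zeta)|$ as $z\to\zeta$ there. Also $U(z)\to0$, because $\Omega$ is
regular for the Dirichlet problem and $U$ has bounded Laplacian in $\Omega$. Hence the
nontangential limit of $|Y|$ on $E$ is at most $N\e$.

Write $E'=\{\vartheta\in\R:e^{i\vartheta}\in E\}$ and choose $\vartheta_0$ with
$|E'\cap(\vartheta_0-r,\vartheta_0+r)|\ge cr$. Put $z_0=e^{i\vartheta_0-3r}$ and
\[
S=\{e^{i\vartheta-y}:\ |\vartheta-\vartheta_0|<r,\ \dist(\vartheta,E')<y<4r\}.
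\]
This region contains $B(z_0,r/2)$ and is covered by the cones $\Gamma(\zeta)$, $\zeta\in E$.
In particular
\[
\sup_z\int_S\frac{1+\lambda J(w)}{|z-w|}\,dw\le N\lambda r^{1/2}=N\lambda^{-1/2},
\]
so Lemma \ref{L:sim} applies in $S$. The resulting $Y_0$ is bounded by $N\lambda$, and its
boundary values are at most $N\e$ almost everywhere on $E\cap\partial S$.

After dilation by $1/r$, $S$ is a Lipschitz domain with uniform constants. By Lavrentiev's
theorem \cite{GM}, a fixed proportion of its perimeter has harmonic measure at least some
$\theta>0$ at every point of $B_0$. The two-constants theorem for $\log|Y_0|$ gives
\eqref{E:goal}.
\end{proof}

\section{Proof of Theorem \ref{T:4}}\label{S:4}
We use the classical domains made of rooms and passages. Let $0<r_j\le2^{-j-2}$,
$k_j\ge r_j^{-2}$, $w_j=r_j/k_j$ and $x_j=2^{-j}$, for $j\ge1$. Define
\begin{gather*}
\omega=(0,1)\times(-1,0),\qquad C_j=(x_j,x_j+w_j)\times[0,r_j],\\
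R_j=(x_j,x_j+r_j)\times(r_j,2r_j),\qquad\Omega=\omega\cup\bigcup_j(C_j\cup R_j).
\end{gather*}
The boundary of $\Omega$ is a rectifiable Jordan curve.

Let $v$ be the Dirichlet heat flow in $\Omega$ of the positive, normalized first
eigenfunction of $R_j$, extended by zero. By the maximum principle,
\[
0\le v\le2/r_j,\qquad\|v(T)\|_{L^2(\Omega)}\ge e^{-2\pi^2T/r_j^2}.
\]
The function $y=\int_0^\infty v\,dt$ solves $-\Delta y=v(0)$ with zero boundary values. It
is bounded independently of $j$, and harmonic outside $\overline{R_j}$. Its maximum on a
cross-section of $C_j$ bounds it on the whole side containing $\omega$. Apply the maximum
principle in rectangles of size $w_j\times2w_j$ in $C_j$, on whose long sides $y$ vanishes.
It shows that the cross-sectional maximum is reduced by a fixed factor each time we descend
a distance $w_j$. Therefore $y\le Ne^{-ck_j}$ in $\omega$, and
\[
\int_0^T\!\!\int_\omega v^2\le Nr_j^{-1}e^{-ck_j}.
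\]
By duality, null-controllability with $L^2$ controls requires
$\|v(T)\|^2_{L^2(\Omega)}\le N\int_0^T\int_\omega v^2$, with $N$ independent of $j$. So it
fails whenever
\begin{equation}\label{E:fail}
4\pi^2T<c\liminf_jk_jr_j^2.
\end{equation}

For (2), take $k_j=r_j^{-2}$, so that $w_j=r_j^3$. The paths that follow the middle lines of
the passages show that $\Omega$ is $3$-John, and \eqref{E:fail} holds for small $T$.

For (1), take $r_j^2=j/k_j$, so that \eqref{E:fail} holds for all $T$. Let $d'(x)$ be the
distance from $x$ to the boundary of the rectangle $\omega$, $C_j$ or $R_j$ containing it.
The same paths give $k\le N\log(2/d')$ in $\omega$ and $k\le Nk_j+N\log(2/d')$ in
$C_j\cup R_j$, with an absolute $N$ if $x_0$ is the center of $\omega$. The function
$\log(2/d')$ is integrable over $\Omega$. Since
$\Theta(s+t)\le\Theta(2s)+\Theta(2t)$ and $\Theta$ grows at most linearly, $\Theta(k)$ is
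integrable as soon as
\[
\sum_jj\,\frac{\Theta(2Nk_j)}{k_j}<\infty.
\]
This, and the restriction on $r_j$, hold when $k_j$ increases fast enough.\qed

\end{document}
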